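# Data-Driven Min–Max MPC When No Model Fits the Data: Phantom Actuators and Exact Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven min–max model predictive control (MPC) solves a semidefinite program (SDP) that is robust against all models consistent with noisy data. A wrong dictionary of basis functions or an underestimated disturbance bound can leave no consistent model, and yet the SDP may still return a controller. We determine what it returns. We treat the nominal scheme of Wei et al., under a nondegenerate quadratic constraint on the dictionary and with the state constraint inactive.

Two scenarios are studied. i) If a term missing from the dictionary is excited well above a valid disturbance bound, the SDP uses that term as a cost-free actuator. If the missing directions contain those of the input and of all nonlinearities of a stabilizable plant, the real input tends to zero. ii) For a correct dictionary, the effect of the assumed bound is governed by three thresholds, given by the trace and the extreme eigenvalues of weighted residual covariances. The model set is empty below the first threshold, and with full-rank regressors the controller switches off below the third. The second decides stability. For fixed full-rank regressors and vanishing errors, the scheme stabilizes every plant whose model-based design is feasible if and only if the bound is at least this threshold.

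## 1. Introduction

Direct data-driven control builds a feedback law from recorded trajectories. When the record is noisy, a standard approach is to collect all models that explain it within a given disturbance bound, and to enforce a Lyapunov inequality on this set by the S-procedure [2, 3]. Xie et al. [4] combined this approach with the min–max MPC of Kothare et al. [5].

For nonlinear systems, the vector field can be expanded in a dictionary [6], and the nonlinear terms can be described by a quadratic constraint [7]. Wei et al. [1] obtained a min–max MPC scheme in this setting. Its guarantees require that the dictionary span the dynamics and that the disturbance bound be valid. In [1, Sections 5.3 and 5.4], the scheme is also simulated with each requirement violated. It still returns controllers, with degraded performance. Such violations can make the model set empty, however, and robustness over an empty set guarantees nothing. This raises the question of what the SDP is then computing.

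The closest result is due to Zeng, Bako and Ozay [8]. They showed that the certainty-equivalence SDP for data-driven linear quadratic regulation (LQR) returns the zero gain under arbitrarily small noise acting in all directions. They also showed that a regularized variant tends to the zero gain as the record grows. Their proof regards the noise as an additional input, and we borrow this viewpoint. Their results do not cover designs with a disturbance bound, errors confined to a subspace, or nonlinear plants. Neglected nonlinearities are treated in [6] by including a known bound on them in the disturbance, so that a consistent model always exists. The poisoning attacks of [9] destabilize a plant by making its data look like those of another plant.

In this paper, we characterize the robust SDP when the model set may be empty. The contributions are as follows.

- **c1)** Suppose the disturbance bound is valid and small relative to the excitation of the regressors and of an omitted term. Then the SDP solves the design problem for a plant in which that term is a free input (Theorem 1). If this plant is stabilizable and all nonlinearities enter through the omitted directions, every near-optimal solution is close to one explicit linear law (Theorem 2). That law is zero when the omitted directions contain the input directions. Matched errors, usually the benign case in robust control, can therefore open the loop.
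- **c2)** For a correct dictionary, fixed regressors and vanishing errors, we identify the part of the Lyapunov inequality that the SDP still enforces. We also give a necessary and sufficient condition for its value to converge to the model-based one (Theorem 3).
- **c3)** In the same limit, we find the smallest disturbance bound that stabilizes every plant with a feasible model-based design (Theorems 4 and 5). The sufficiency part is non-asymptotic and applies to single trajectories. This threshold can lie far below the one at which the model set becomes empty (Proposition 1).

Section 2 describes the scheme. Sections 3 and 4 treat a misspecified dictionary and an underestimated bound, respectively. Section 5 gives examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_X^2=x^\top Xx$ for $X\succeq0$. The extreme eigenvalues of a symmetric matrix are $\underline\lambda(\cdot)$ and $\overline\lambda(\cdot)$. We write $(a,b)$ for a stacked vector and $\Delta_N$ for the probability simplex in $\mathbb R^N$.

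## 2. System Representation

Consider the system
$$x_{k+1}=g(x_k)+B_su_k+d_k,\qquad x_k\in\mathbb R^{n_x},\ u_k\in\mathbb R^{n_u}, \tag{1}$$
with stage cost $l(x,u)=\|x\|_E^2+\|u\|_R^2$, where $E,R\succ0$. The designer chooses a dictionary $Z(x)=(x,Q(x))\in\mathbb R^{n_z}$ and a disturbance bound $\varpi\ge0$. Either choice may be wrong.

**Assumption 1 (Nonlinearities).** For all $x$,
$$Z(x)^\top MZ(x)\le0,\qquad M=\begin{bmatrix}-W&S\\S^\top&G\end{bmatrix},\quad W\succeq0,\quad G\succ0 .$$
If $Z(x)=x$, we set $M=0$.

This is the constraint of [1], with $G\succeq0$ strengthened to $G\succ0$.

The record consists of regressors $w_i=(Z(\bar x_i),\bar u_i)\in\mathbb R^{n_w}$ and successor states $y_i$, for $i=0,\dots,N-1$. On a single trajectory, $y_i=\bar x_{i+1}$. The set of consistent models is
$$\mathcal S=\{\Theta:\ \|y_i-\Theta w_i\|\le\varpi\text{ for all }i\}.$$

**Assumption 2 (Data).** With $\Theta_s=[A_s\ B_s]$ and a matrix $F\in\mathbb R^{n_x\times r}$ of full column rank,
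$$y_i=\Theta_sw_i+Fh_i+\bar d_i . \tag{2}$$

If $g(x)=A_sZ(x)+Fh(x)$, then $h_i=h(\bar x_i)$ is the omitted term. The $h_i$ may also be logging errors. The dictionary is *correct* if $g=A_sZ$ and $r=0$. Both assumptions are in force throughout.

Let $\tilde w_i=(w_i,h_i)$. The record has *error ratio at most* $\rho>0$ if there are $\mu\in\Delta_N$ and $\sigma>0$ such that
$$\sum_i\mu_i\tilde w_i\tilde w_i^\top\succeq\sigma^2I,\qquad \sum_i\mu_i\bar d_i\bar d_i^\top\preceq\rho^2\sigma^2I,\qquad \varpi\le\rho\sigma . \tag{3}$$
Adding samples preserves (3), since they can be given zero weight.

We now state the SDP. For a triple $T=(P,K,\tau)$ with $P\succ0$, $K\in\mathbb R^{n_u\times n_z}$ and $\tau\ge0$, define
$$J=\begin{bmatrix}I\\K\end{bmatrix},\qquad \Xi=\Xi(T)=\operatorname{diag}(P-E,0)-K^\top RK+\tau M .$$
The triple is *accepted* if there are multipliers $\lambda_i\ge0$ for which the quadratic form
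$$\Phi(a,b,z)=\|a\|_{P^{-1}}^2+z^\top\Xi z-2b^\top Jz+\sum_i\lambda_i\Big[(a^\top y_i-b^\top w_i)^2-\varpi^2\|a\|^2\Big] \tag{4}$$
is nonnegative on $\mathbb R^{n_x}\times\mathbb R^{n_w}\times\mathbb R^{n_z}$. The value of the SDP is
$$V(x)=\inf\{\|x\|_P^2:\ T\text{ is accepted}\}. \tag{5}$$

> **Algorithm 1: Data-driven min–max MPC of [1], with tolerance $\eta>0$.**
> 1. Measure $x_k$.
> 2. Choose an accepted triple with $\|x_k\|_P^2\le V(x_k)+\eta\|x_k\|^2$.
> 3. Apply $u_k=KZ(x_k)$, increase $k$, and repeat.

Our results hold for every choice in Step 2, including exact minimizers.

**Remark 1.** In [1, Theorem 1], substitute the defining relations $H_k=\gamma_kP^{-1}$, $L_k=K\operatorname{diag}(H_k,\gamma_kI)$, $Y_k=\tau H_k$ and $\mu_k=\tau\gamma_k$. After Schur complements, a congruence and a rescaling of $\lambda$, its main matrix inequality becomes $\Phi\ge0$. Although $Y_k$ and $\mu_k$ are listed there as separate variables, we impose these relations, as the proof in [1] does.

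**Remark 2.** The state constraint of [1] adds the condition $\|x\|_P^2S_x\preceq P$. Accepted triples satisfy $P\succeq E$ by (7) below, so this condition is automatic in Step 2 when $(V(x)+\eta\|x\|^2)S_x\preceq E$. The constrained and unconstrained schemes therefore coincide near the origin. Instability and local stability results apply to both, while global statements refer to the unconstrained scheme.

A triple is a *certificate* if $(\Theta_sJ)^\top P\,\Theta_sJ\preceq\Xi$. This is the model-based Lyapunov inequality that the SDP is meant to ensure. A triple is a *phantom certificate* if, for some $K_p\in\mathbb R^{r\times n_z}$,
$$A_c^\top PA_c\preceq\Xi,\qquad A_c=\Theta_sJ+FK_p . \tag{6}$$
This is the same inequality for the fictitious plant $x^+=A_sZ(x)+B_su+Fv$, whose additional input $v=K_pZ(x)$ costs nothing. For $r=0$ the two notions agree.

**Problem 1.** Without assuming $\mathcal S\ne\emptyset$, determine which triples are accepted and whether Algorithm 1 stabilizes (1).

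We need two lemmas.

**Lemma 1.**

i) An accepted triple has $\Xi\succ0$. Whenever $\Xi\succeq0$, $z=Z(x)$ and $u=Kz$,
$$0\le z^\top\Xi z\le\|x\|_P^2-l(x,u). \tag{7}$$

ii) There are $c_0,\tau_0>0$, depending only on $E,R,M$, such that for every $K$,
$$J^\top J\preceq c_0\big(\operatorname{diag}(E,0)+K^\top RK\big)+\tau_0M . \tag{8}$$
For $s>0$, the triple $T^s=\big((1+c_0s)P,\ K,\ (1+c_0s)\tau+s\tau_0\big)$ satisfies
$$\Xi(T^s)\succeq(1+c_0s)\,\Xi(T)+sJ^\top J. \tag{9}$$

iii) If some triple is accepted, then $\sqrt V$ is a norm.

**Proof.** i) If $z\ne0$ and $z^\top\Xi z\le0$, then $\Phi(0,Jz,tz)<0$ for large $t$. Inequality (7) follows from Assumption 1.

ii) Choose $\tau_0$ with $\tau_0G\succeq2I$. For large $c_0$, we have $c_0R\succeq I$ and, by a Schur complement, $\operatorname{diag}(c_0E,0)+\tau_0M\succeq I$. This gives (8). The difference $\Xi(T^s)-(1+c_0s)\Xi(T)$ is $s$ times the right side of (8), which gives (9).

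iii) If $n_z>n_x$, then $\Xi\succ0$ forces $\tau>0$. Put $H=P^{-1}$, $\beta=1/\tau$, $O=\operatorname{diag}(H,\beta I)$ and $L=KO$. Then $JO$ is linear in $(H,\beta,L)$, and
$$O\Xi O=\begin{bmatrix}H-HEH-HWH/\beta&HS\\S^\top H&\beta G\end{bmatrix}-L^\top RL \tag{10}$$
is matrix concave. If $n_z=n_x$, the same holds with $\beta$ omitted.

Thus $\Phi(a,b,Oz)$ is concave in $(H,\beta,L,\lambda)$, and the accepted matrices $H$ form a convex set. Since $x^\top H^{-1}x$ is jointly convex, $V$ is convex. It is also even, homogeneous of degree two, and at least $\|x\|_E^2$. Hence $\sqrt V$ is a norm. This last step is the argument used for composite quadratic functions in [10]. ∎

The second lemma is Lyapunov's indirect method, in a form that needs no continuity.

**Lemma 2.** Let $\|x_{k+1}-Ax_k\|\le\delta\|x_k\|$ whenever $x_k$ is near the origin, with $\delta$ sufficiently small in terms of $A$. The origin is locally exponentially stable if $A$ is Schur, and unstable if $A$ has spectral radius greater than one.

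**Proof.** In the first case, use a norm in which $A$ is a contraction. In the second, split $x=x'+x''$ along the eigenvalues of maximal modulus and the remaining ones. In adapted norms, $\|Ax'\|\ge\theta_1\|x'\|$ and $\|Ax''\|\le\theta_2\|x''\|$, with $\theta_1>\max\{1,\theta_2\}$. For small $\delta$, the cone $\|x''\|\le\|x'\|$ is invariant and $\|x'\|$ grows geometrically until the state leaves the neighborhood. ∎

## 3. Data-Driven Min–Max MPC with a Misspecified Dictionary

Here the disturbance bound is valid, but the term $Fh_i$ is missing from the model.

### 3.1 The SDP in the misspecified case

**Theorem 1 (Omitted terms act as free actuators).**

i) If $\|\bar d_i\|\le\varpi$ for all $i$, then every accepted triple is a phantom certificate.

ii) For every phantom certificate $T$ there are $c_1,\rho_0>0$, independent of the record, such that $T^{c_1\rho}$ is accepted whenever the error ratio is at most $\rho\le\rho_0$. This triple has the same gain as $T$, and its matrix $P$ is larger by the factor $1+c_0c_1\rho$.

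**Proof.** i) Take $K_p=-(F^\top PF)^{-1}F^\top P\Theta_sJ$, so that $F^\top PA_c=0$. Given $z$, put $a=PA_cz$ and $b=\Theta_s^\top a$. Then $a^\top y_i-b^\top w_i=a^\top\bar d_i$, so the sum in (4) is nonpositive. Moreover, $\|a\|_{P^{-1}}^2=b^\top Jz=\|A_cz\|_P^2$. Therefore
$$0\le\Phi(a,b,z)\le z^\top\Xi z-\|A_cz\|_P^2,$$
which is (6).

ii) Take $\mu,\sigma$ from (3), and set $\lambda=\mu/(\rho\sigma^2)$. Let $\zeta=(\Theta_s^\top a-b,\ F^\top a)$, and let $\tilde J$ be $J$ stacked on $K_p$. Then
$$a^\top y_i-b^\top w_i=\zeta^\top\tilde w_i+a^\top\bar d_i,\qquad b^\top Jz=a^\top A_cz-\zeta^\top\tilde Jz .$$
By (3) and the inequality $(p+q)^2\ge p^2/2-q^2$, the sum in (4) is at least $\|\zeta\|^2/(2\rho)-2\rho\|a\|^2$. Writing $P'=(1+c_0s)P$, the form for $T^s$ thus satisfies
$$\Phi\ge a^\top(P'^{-1}-2\rho I)a-2a^\top A_cz+\frac{\|\zeta\|^2}{2\rho}+2\zeta^\top\tilde Jz+z^\top\Xi(T^s)z .$$

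Suppose $s\le1$ and $4\rho(1+c_0)\|P\|\le1$. Then $0\prec(P'^{-1}-2\rho I)^{-1}\preceq P'+4\rho P'^2$. Minimizing the right side over $a$ and $\zeta$ shows that $\Phi\ge0$ if
$$\Xi(T^s)\succeq A_c^\top P'A_c+c_1\rho I,\qquad c_1=4(1+c_0)^2\|P\|^2\|A_c\|^2+2\|\tilde J\|^2 .$$
By (6), (9) and $J^\top J\succeq I$, this holds for $s=c_1\rho$. Both side conditions hold when $\rho$ is small. ∎

As $\rho\to0$, the accepted gains are therefore exactly those of phantom certificates. The SDP certifies the cost that could be achieved if the omitted term cooperated with the controller.

### 3.2 Closed-loop behavior

Suppose now that all nonlinearities enter through the omitted directions:
$$g(x)=A_1x+F\phi(x),\qquad A_s=[A_1\ \ 0]. \tag{11}$$
Assume that $(A_1,[B_s\ F])$ is stabilizable, and define the Riccati map by
$$\|x\|^2_{\operatorname{Ric}(P)}=\min_{u,v}\big\{l(x,u)+\|A_1x+B_su+Fv\|_P^2\big\}. \tag{12}$$
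This map is monotone, and it is continuous on $P\succ0$. Its iterates from $0$ increase and are bounded, so they converge to a fixed point $P_\star\succeq E$. By induction, $P\succeq\operatorname{Ric}(P)$ implies $P\succeq P_\star$. Let $u=K_\star x$ be the real-input part of the unique minimizer in (12) at $P=P_\star$.

**Theorem 2 (The control law under a misspecified dictionary).** Let (11) hold with $(A_1,[B_s\ F])$ stabilizable, and let $\|\bar d_i\|\le\varpi$ for all $i$. There are $c,\rho_0>0$, depending only on $A_1,B_s,F,E,R,M$, such that the following hold when the error ratio is at most $\rho\le\rho_0$.

i) The SDP is feasible, and every input $u$ of Algorithm 1 at a state $x$ satisfies
$$\|x\|_{P_\star}^2\le V(x)\le\|x\|_{P_\star}^2+c\rho\|x\|^2,\qquad \|u-K_\star x\|_R^2\le(c\rho+\eta)\|x\|^2 .$$

ii) Let $g(0)=0$, let $g$ be differentiable at $0$ with Jacobian $A_0$, and let $d_k=0$ online. For all sufficiently small $\rho$ and $\eta$, the origin is locally exponentially stable if $A_0+B_sK_\star$ is Schur. It is unstable if this matrix has spectral radius greater than one.

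iii) If $\operatorname{im}B_s\subseteq\operatorname{im}F$, then $K_\star=0$.

**Proof.** i) The triple $(P_\star,[K_\star\ 0],0)$ is a phantom certificate by (12). Theorem 1 ii) gives feasibility and the upper bound on $V$.

Now take any phantom certificate, and let $u=KZ(x)$. By (6) and (7),
$$\|x\|_P^2\ge l(x,u)+\min_v\|A_1x+B_su+Fv\|_P^2\quad\text{for all }x .$$
Hence $P\succeq\operatorname{Ric}(P)$, and so $P\succeq P_\star$. We may therefore replace $P$ by $P_\star$ on the right. The result is a quadratic function of $u$ with Hessian at least $2R$, minimizer $K_\star x$ and minimum $\|x\|^2_{P_\star}$. Thus
$$\|x\|_P^2\ge\|x\|_{P_\star}^2+\|u-K_\star x\|_R^2 .$$
By Theorem 1 i), this holds for all accepted triples. The remaining bounds follow from it and Step 2 of Algorithm 1.

ii) By i), $x_{k+1}-(A_0+B_sK_\star)x_k$ has norm at most $o(\|x_k\|)+O(\sqrt{\rho+\eta})\|x_k\|$. Apply Lemma 2.

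iii) The minimum over $v$ in (12) absorbs $B_su$, so $u=0$ is optimal. ∎

**Remark 3.** The gain $K_\star$ depends on neither the dictionary nor the size of the omitted term. If $\varpi=0$ and the $\tilde w_i$ span their space, then (3) holds for every $\rho>0$. An arbitrarily small omission then has the full effect.

**Remark 4.** Unmatched omissions can also open the loop. If $(A_1,F)$ is stabilizable, using $v$ alone bounds $P_\star$ independently of $R$. Since $K_\star^\top RK_\star\preceq P_\star$, we get $K_\star\to0$ as $\underline\lambda(R)\to\infty$.

## 4. Data-Driven Min–Max MPC with an Underestimated Bound

From now on the dictionary is correct, but $\|\bar d_i\|$ may exceed $\varpi$.

### 4.1 The SDP in the underestimated case

For weights $\mu_i\ge0$, let $\Theta_\mu$ be a weighted least-squares fit, with residual covariance
$$\Sigma(\mu)=\sum_i\mu_i(y_i-\Theta_\mu w_i)(y_i-\Theta_\mu w_i)^\top .$$
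The normal equations give, for every $X\succeq0$,
$$\operatorname{tr}X\Sigma(\mu)=\min_\Theta\sum_i\mu_i\|y_i-\Theta w_i\|_X^2 .$$
This quantity is therefore nondecreasing, concave and upper semicontinuous in $\mu$.

We use Sion's minimax theorem [11]. It allows an infimum and a supremum over convex sets, one of them compact, to be exchanged. The function must be convex and lower semicontinuous in the minimized variable, and concave and upper semicontinuous in the other. It yields
$$m(X):=\min_\Theta\max_i\|y_i-\Theta w_i\|_X^2=\max_{\mu\in\Delta_N}\operatorname{tr}X\Sigma(\mu). \tag{13}$$

Define the thresholds $\varpi_{\rm fit}\ge\varpi_{\rm safe}\ge\varpi_{\rm off}\ge0$ by
$$\varpi_{\rm fit}^2=\max_{\mu\in\Delta_N}\operatorname{tr}\Sigma(\mu),\qquad \varpi_{\rm safe}^2=\max_{\mu\in\Delta_N}\overline\lambda(\Sigma(\mu)),\qquad \varpi_{\rm off}^2=\max_{\mu\in\Delta_N}\underline\lambda(\Sigma(\mu)).$$
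Taking $X=I$ in (13) shows that $\mathcal S\neq\emptyset$ if and only if $\varpi\ge\varpi_{\rm fit}$. Taking $X=aa^\top$ gives
$$\varpi_{\rm safe}=\max_{\|a\|=1}\ \min_b\ \max_i|a^\top y_i-b^\top w_i| . \tag{14}$$
So $\varpi\ge\varpi_{\rm safe}$ means that each scalar projection of the record has a consistent model, although these models need not come from one matrix. We also define the closed convex cone
$$\mathcal X=\{X\succeq0:\ m(X)\le\varpi^2\operatorname{tr}X\}.$$

To describe small errors, fix regressors $w_i$ that span $\mathbb R^{n_w}$, vectors $\delta_i$, and $\omega\ge0$. Consider the records of one-step experiments
$$y_i=\Theta_sw_i+\epsilon\delta_i,\qquad\varpi=\epsilon\omega,\qquad\epsilon\downarrow0 . \tag{15}$$
Here $\Sigma=\epsilon^2\Sigma_1$, where $\Sigma_1$ is computed from the pairs $(w_i,\delta_i)$. Hence $\mathcal X$, and the position of $\varpi$ among the thresholds, depend on neither $\epsilon$ nor $\Theta_s$. We write $V_\epsilon$ for the value (5).

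For a triple with $\Xi\succ0$, put
$$\mathcal D(T)=P^{-1}-\Theta_sJ\,\Xi^{-1}J^\top\Theta_s^\top .$$
Such a triple is a certificate if and only if $\mathcal D(T)\succeq0$. For symmetric $\Gamma$, let
$$f_x(\Gamma)=\inf\{\|x\|_P^2:\ \Xi\succ0,\ \mathcal D(T)\succeq\Gamma\}.$$
This function is nondecreasing, and it is convex by (10) and a Schur complement.

If a certificate $T$ exists, then (9) gives $\mathcal D(T^s)\succ0$ for all $s>0$. In that case $f_x$ is finite near $0$, and $f_x(0)$ is the model-based optimal value. The subdifferential $\partial f_x(0)$, which is the set of Lagrange multipliers of the model-based design, is then a nonempty compact convex set of positive semidefinite matrices.

**Theorem 3 (The Lyapunov inequality is enforced only on $\mathcal X$).** Consider the records (15).

i) Let $\Xi(T)\succ0$. If $\operatorname{tr}X\mathcal D(T)>0$ for all nonzero $X\in\mathcal X$, then $T$ is accepted for all small $\epsilon$. If $\operatorname{tr}X\mathcal D(T)<0$ for some $X\in\mathcal X$, then $T$ is rejected for all small $\epsilon$.

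ii) Suppose a certificate exists. If $\partial f_x(0)$ meets $\mathcal X$, then $V_\epsilon(x)\to f_x(0)$. Otherwise, $\limsup_{\epsilon\to0}V_\epsilon(x)<f_x(0)$.

iii) Suppose also that $Z(x)=x$. Let $P_\star$ be the LQR cost matrix and $x_k^\star$ the optimal trajectory from $x_0^\star=x$. Then $\partial f_x(0)=\{X_x\}$, where
$$X_x=\sum_{k\ge1}P_\star x_k^\star x_k^{\star\top}P_\star .$$

**Proof.** *i) Acceptance.* For $\nu\ge0$, let $\Gamma(\nu)=\omega^2(\sum_i\nu_i)I-\Sigma_1(\nu)$. For every $X\succeq0$ of unit trace,
$$\sup_{\nu\ge0}\ \operatorname{tr}X\big(\mathcal D(T)-\Gamma(\nu)\big)>0 .$$
Indeed, $\nu=0$ suffices if $X\in\mathcal X$, and otherwise the supremum is infinite by (13). The minimax theorem gives $\nu$ with $\mathcal D(T)\succ\Gamma(\nu)$. Since $\Sigma_1$ is nondecreasing, we may increase $\nu$ slightly so that all $\nu_i>0$.

Set $\lambda=\nu/\epsilon^2$ and $b=\Theta_s^\top a+\epsilon\zeta$. Then
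$$\Phi=\|a\|_{P^{-1}}^2+z^\top\Xi z-2a^\top\Theta_sJz+\sum_i\nu_i\big[(a^\top\delta_i-\zeta^\top w_i)^2-\omega^2\|a\|^2\big]-2\epsilon\zeta^\top Jz .$$
At $\epsilon=0$, this form is positive definite in $(\zeta,z)$ when $a=0$, and its minimum over $(\zeta,z)$ is $a^\top(\mathcal D(T)-\Gamma(\nu))a$. It is therefore positive definite in $(a,\zeta,z)$, and it remains so for small $\epsilon$.

*Rejection.* Let $X=\sum_ja_ja_j^\top\in\mathcal X$. Choose $C$ such that $\|\delta_i-Cw_i\|_X^2\le\omega^2\operatorname{tr}X$ for all $i$. For a triple accepted at $\epsilon$, add the inequalities
$$\Phi\big(a_j,(\Theta_s+\epsilon C)^\top a_j,z_j\big)\ge0 .$$
The multiplier terms have a nonpositive total. Use $2|a_j^\top CJz_j|\le\|C^\top a_j\|^2+\|Jz_j\|^2$ and minimize over the $z_j$ to obtain
$$\operatorname{tr}X\Big[P^{-1}-\Theta_sJ(\Xi+\epsilon J^\top J)^{-1}J^\top\Theta_s^\top\Big]\ge-\epsilon\operatorname{tr}C^\top XC . \tag{16}$$
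Acceptance of a fixed $T$ along a sequence $\epsilon\to0$ thus implies $\operatorname{tr}X\mathcal D(T)\ge0$.

*ii)* Applying i) to $T^s$, for certificates $T$ and small $s$, gives $\limsup V_\epsilon(x)\le f_x(0)$.

Suppose $X\in\partial f_x(0)\cap\mathcal X$. Let $T$ be accepted at $\epsilon<1/c_0$, and set $s=\epsilon/(1-c_0\epsilon)$. By (9), $\Xi(T^s)\succeq(1+c_0s)(\Xi+\epsilon J^\top J)$. So (16) gives $\operatorname{tr}X\mathcal D(T^s)\ge-\epsilon\operatorname{tr}C^\top XC$. The subgradient inequality yields
$$(1+c_0s)\|x\|_P^2\ \ge\ f_x(\mathcal D(T^s))\ \ge\ f_x(0)-\epsilon\operatorname{tr}C^\top XC .$$
Hence $V_\epsilon(x)\to f_x(0)$.

Suppose instead that the two sets are disjoint. By separation, there is a symmetric $\Gamma$ with $\operatorname{tr}X\Gamma\ge0$ on $\mathcal X$ and $\operatorname{tr}X\Gamma<0$ on $\partial f_x(0)$. After adding a small multiple of $I$, the first inequality is strict on $\mathcal X\setminus\{0\}$. The directional derivative of $f_x$ at $0$ along $\Gamma$ is negative. So there are $t>0$ and $T$ with $\mathcal D(T)\succeq t\Gamma$ and $\|x\|_P^2<f_x(0)$. By i), this triple is accepted for all small $\epsilon$.

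*iii)* Let $K_\star$ be the LQR gain and $A_c=A_s+B_sK_\star$. The proof of Theorem 2 with $r=0$ gives $f_x(0)=\|x\|_{P_\star}^2$. Since $A_c$ is Schur, the implicit function theorem gives a smooth solution $P(\Gamma,t)$ of
$$P=E+tI+K_\star^\top RK_\star+A_c^\top(P^{-1}-\Gamma)^{-1}A_c$$
near $P(0,0)=P_\star$. For $t>0$, the triple $(P,K_\star,0)$ has $\Xi\succ0$ and $\mathcal D\succ\Gamma$. Letting $t\to0$ gives $f_x(\Gamma)\le x^\top P(\Gamma,0)x$, with equality at $\Gamma=0$. Every subgradient therefore equals the gradient of this smooth upper bound.

The derivative of $P$ along $\Gamma$ satisfies $\dot P=A_c^\top(\dot P+P_\star\Gamma P_\star)A_c$. Hence $x^\top\dot Px=\operatorname{tr}X_x\Gamma$. ∎

**Remark 5.** In case iii), let $\|\delta_i\|\le1$ and $X_x\neq0$. The SDP value then converges to the LQR cost whenever
$$\omega^{-2}\le\operatorname{tr}X_x/\overline\lambda(X_x).$$
Thus the squared bound may be underestimated by the effective rank of $X_x$. This condition is also necessary if two samples share a regressor and have errors $\delta_i=\pm a$, where $a$ is a leading unit eigenvector of $X_x$.

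### 4.2 Closed-loop guarantees

The next result applies to arbitrary records, including single trajectories.

**Theorem 4 (Stability without a consistent model).**

i) Suppose a certificate exists. There are $\rho_0,c>0$ and $\theta\in(0,1)$, independent of the record, with the following property. Let $\varpi\ge\varpi_{\rm safe}$, let the error ratio be at most $\rho\le\rho_0$, and let $\eta\le\underline\lambda(E)/2$. Then Algorithm 1 is feasible at every state, and
$$\|x_k\|\le c\,\theta^k\|x_0\|+c\max_{j<k}\|d_j\| .$$
If $d_k=0$ for all $k$, then also $\sum_kl(x_k,u_k)\le V(x_0)+c(\rho+\eta)\|x_0\|^2$.

ii) If the $w_i$ span $\mathbb R^{n_w}$ and $\varpi<\varpi_{\rm off}$, then for every plant, $V(x)=\|x\|_E^2$ and $\|u_k\|_R^2\le\eta\|x_k\|^2$.

**Proof.** i) Theorem 1 ii) with $r=0$ gives feasibility and a constant $\bar p$, independent of the record, such that
$$\|x\|_E^2\le V(x)\le\bar p\|x\|^2 .$$
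Let $T$ be the triple chosen at $x$. Put $z=Z(x)$, $u=Kz$, $w=Jz$ and $\kappa=(z^\top\Xi z)^{1/2}$.

By (14), for each $a$ there is $b_a$ with $|a^\top y_i-b_a^\top w_i|\le\varpi\|a\|$ for all $i$. The triangle inequality and (3) give
$$\sigma\|b_a-\Theta_s^\top a\|\le\Big(\sum_i\mu_i\big((b_a-\Theta_s^\top a)^\top w_i\big)^2\Big)^{1/2}\le2\rho\sigma\|a\| .$$
The sum in (4) is nonpositive at $(a,b_a)$. Since $\Phi(a,b_a,tz)\ge0$ for all real $t$, we have $b_a^\top w\le\kappa\|a\|_{P^{-1}}$. Therefore
$$a^\top\Theta_sw\le\kappa\|a\|_{P^{-1}}+2\rho\|w\|\,\|a\|\quad\text{for all }a .$$

The right side is the support function of the sum of an ellipsoid and a ball. Hence $\Theta_sw=\xi+\xi'$ with $\|\xi\|_P\le\kappa$ and $\|\xi'\|\le2\rho\|w\|$. Since $\sqrt V$ is a norm and $V(\xi)\le\|\xi\|_P^2$, the successor $x^+=\Theta_sw+d$ satisfies
$$\sqrt{V(x^+)}\le\kappa+\sqrt{\bar p}\,\big(2\rho\|w\|+\|d\|\big). \tag{17}$$
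By (7), (8) and Step 2 of the algorithm,
$$\kappa^2\le V(x)+\eta\|x\|^2-l(x,u)\le\Big(1-\frac{\underline\lambda(E)}{2\bar p}\Big)V(x),\qquad\|w\|^2\le c_0\,l(x,u)\le2c_0V(x).$$
So $\sqrt{V(x^+)}\le\theta\sqrt{V(x)}+\sqrt{\bar p}\,\|d\|$, where
$$\theta=\sqrt{1-\underline\lambda(E)/(2\bar p)}+2\rho_0\sqrt{2c_0\bar p}$$
is less than one for small $\rho_0$. Iterating gives the state bound.

For $d=0$, squaring (17) gives $V(x^+)\le V(x)-l(x,u)+O(\rho+\eta)\|x\|^2$. Summing along the exponentially decaying trajectory gives the cost bound.

ii) There is $\mu\in\Delta_N$ with $\Sigma(\mu)\succ\varpi^2I$, and by concavity we may take all $\mu_i>0$. With $\lambda=\mu$, the sum in (4) is positive definite in $(a,b)$. A large multiple of $\mu$ therefore makes any given triple with $\Xi\succ0$ accepted. Apply this to $(E,0,0)^s$, let $s\to0$, and use (7). ∎

For $\varpi=0$ and $Z(x)=x$, part ii) is the min–max counterpart of [8, Theorem 2]. We next show that the threshold in part i) cannot be lowered.

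**Theorem 5 (The threshold $\varpi_{\rm safe}$ is exact).** Consider the records (15), with $d_k=0$ online and $\eta\le\underline\lambda(E)/2$.

i) Let $a$ be a unit vector with $aa^\top\notin\mathcal X$. Let $g(x)=Ax$, where $a^\top A=\alpha a^\top$ with $|\alpha|>1$ and the restriction of $A$ to $a^\perp$ is Schur. If $\|B_sR^{-1/2}\|$ is sufficiently small, then for all small $\epsilon$, Algorithm 1 is feasible and the origin is unstable.

ii) The following are equivalent: (a) $\varpi\ge\varpi_{\rm safe}$; (b) every plant that has a certificate is exponentially stabilized by Algorithm 1 for all sufficiently small $\epsilon$.

**Proof.** i) For $\gamma>0$, define
$$H=I+\gamma\sum_{k\ge0}A^k(I-aa^\top)(A^\top)^k .$$
The series converges, and $H-AHA^\top=I-AA^\top+\gamma(I-aa^\top)$.

Among positive semidefinite matrices of unit trace, $\operatorname{tr}X(I-aa^\top)$ vanishes only at $X=aa^\top$. By compactness, it is bounded away from zero on those in $\mathcal X$. We can thus fix $\gamma$ such that $\operatorname{tr}X(H-AHA^\top)>0$ on $\mathcal X\setminus\{0\}$.

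For large $t$, the triple $T=(tH^{-1},0,1)$ has $\Xi\succ0$, and
$$t\,\mathcal D(T)=H-A\big(H^{-1}-t^{-1}(E+W+SG^{-1}S^\top)\big)^{-1}A^\top\ \longrightarrow\ H-AHA^\top .$$
The terms in $W,S,G$ are absent if $Z(x)=x$. Fix a large $t$, which can be chosen independently of $B_s$ and $R$. By Theorem 3 i), $T$ is accepted for small $\epsilon$. Then (7) gives
$$\|B_su_k\|\le\|B_sR^{-1/2}\|\,\big(t\|H^{-1}\|+\eta\big)^{1/2}\|x_k\| .$$
Lemma 2 gives instability.

ii) The records (15) have error ratio $O(\epsilon)$, so (a) implies (b) by Theorem 4 i). If (a) fails, (14) gives a unit vector $a$ with $aa^\top\notin\mathcal X$. Take $A=2aa^\top$ and $B_s=[\beta a\ \ 0]$ with small $\beta>0$. This linear plant is stabilizable, so its LQR solution is a certificate. By i), it is not stabilized. ∎

The gap between $\varpi_{\rm safe}$ and $\varpi_{\rm fit}$ can grow with the dimension.

**Proposition 1.** Let $N\ge2n_w$, and let the states $\bar x_i$ be independent samples of a centered nondegenerate Gaussian law. Let the entries of the $\bar d_i$ be uniform on $[-\bar d,\bar d]$, independent of each other and of all regressors. For any dictionary and inputs, and with an absolute constant $C$,
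$$\mathbb E\,\varpi_{\rm safe}\le C\bar d\sqrt{\log N},\qquad\mathbb P\big(\varpi_{\rm fit}\le\bar d\sqrt{n_x/12}\big)\le e^{-n_x/72}.$$

**Proof.** Let $\bar D=[\bar d_0\cdots\bar d_{N-1}]$ and $\mathcal G=\{q\in\mathbb R^N:\|q\|_1\le1,\ \sum_iq_iw_i=0\}$. Linear programming duality in (14) gives $\varpi_{\rm safe}=\max_{q\in\mathcal G}\|\bar Dq\|$.

Write $\operatorname{rad}\mathcal G=\max_{q\in\mathcal G}\|q\|$, and let $\mathrm w(\mathcal G)=\mathbb E\max_{q\in\mathcal G}\chi^\top q$ for a standard Gaussian vector $\chi$. Conditionally on the regressors, the sub-Gaussian Chevet inequality [12, Theorem 8.7.1] states that
$$\mathbb E\max_{q\in\mathcal G}\|\bar Dq\|\le C_1\bar d\,\big(\sqrt{n_x}\operatorname{rad}\mathcal G+\mathrm w(\mathcal G)\big).$$
The set $\mathcal G$ lies in the $\ell_1$ ball, whose Gaussian width is at most $\sqrt{2\log2N}$. It also lies in the kernel of $[\bar x_0\cdots\bar x_{N-1}]$, which is distributed as the kernel of a standard Gaussian matrix with $n_x$ rows. By the $M^*$ bound [12, Theorem 9.4.2], such a section of a set has expected diameter at most $C_2/\sqrt{n_x}$ times the width of the set. This proves the first claim.

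For the second, $\varpi_{\rm fit}^2\ge\operatorname{tr}\Sigma(\mu)$ with uniform $\mu$. This trace is $1/N$ times the sum of the squared norms of the rows of $\bar D$, projected onto a subspace of dimension at least $N/2$. Given the regressors, it is a sum of $n_x$ independent terms in $[0,\bar d^2]$, each with mean at least $\bar d^2/6$. Hoeffding's inequality gives the claim. ∎

**Remark 6.** A simple safeguard is to replace $\varpi$ by $\max\{\varpi,\varpi_{\rm fit}\}$. This requires one offline second-order cone program and changes nothing when $\mathcal S\ne\emptyset$. Since $\varpi_{\rm safe}\le\varpi_{\rm fit}\le\max_i\|\bar d_i\|$, Theorem 4 i) then applies to any plant with a certificate, provided $\varpi$ and the errors are small relative to the excitation of the $w_i$. A small omitted term is covered by counting it as part of the offline and online disturbances. Consistency checks are customary in set-membership identification, and Theorems 2 and 5 show that feasibility of the SDP cannot replace them.

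## 5. Examples

The examples are analytical and use no simulation.

### 5.1 A pendulum with one wrongly logged input

Consider the inverted pendulum
$$x_1^+=x_1+T_sx_2,\qquad x_2^+=x_2+T_s(\sin x_1+u),$$
with $E=I$, $Z(x)=(x,\sin x_1)$ and $M=\operatorname{diag}(-1,0,1)$. The dictionary spans the dynamics. Cancelling $\sin x_1$ and stabilizing the linear part gives a certificate, so Theorem 4 i) applies to records with a valid bound and a small error ratio.

Now suppose that in one sample the applied input differs from the logged one, for instance because the actuator saturated. Suppose the other regressors span $\mathbb R^4$. Then (2) and (11) hold with $F=(0,1)$, and the $\tilde w_i$ span $\mathbb R^5$. Solving (12) gives
$$K_\star=0,\qquad\|x\|_{P_\star}^2=\|x\|^2+\Big(\tfrac12+\sqrt{\tfrac14+T_s^{-2}}\Big)(x_1+T_sx_2)^2 .$$
For small $\rho$ and $\eta$, the SDP reports approximately this finite cost and applies almost no input. The Jacobian has the eigenvalue $1+T_s$, so the origin is unstable by Theorem 2. No number of additional correct samples changes this conclusion.

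### 5.2 Three distinct thresholds

Let $n_x=2$, and take $n_w$ linearly independent regressors. Use each of them once, except for one that is used three times. Let its three errors form an equilateral triangle of circumradius $\epsilon$.

The other samples can be fitted exactly. Hence $\varpi_{\rm fit}$ is the circumradius, and by (14), $\varpi_{\rm safe}$ is half the side length. Equal weights on the triangle give $\Sigma=\epsilon^2I/2$, which attains the bound $\varpi_{\rm off}^2\le\varpi_{\rm fit}^2/2$. Thus
$$\varpi_{\rm fit}=\epsilon,\qquad\varpi_{\rm safe}=\tfrac{\sqrt3}{2}\epsilon,\qquad\varpi_{\rm off}=\tfrac1{\sqrt2}\epsilon .$$

### 5.3 The flexible-joint robot

With the parameters of [1, Section 5.1], the open-loop Jacobian is $I+0.1\hat A$. After rounding, the characteristic polynomial of $\hat A$ is
$$s^4+12.43s^3+71.33s^2+281.9s+161.6\approx(s+0.676)(s+7.556)(s^2+4.20s+31.64).$$
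The Jacobian therefore has eigenvalues near $0.932$, $0.244$ and $0.790\pm0.522\,\mathrm i$, all inside the unit circle. Convergence near the origin on this benchmark does not show that a controller is acting.

Moreover, the gravity term acts on the link velocity, while the input acts on the motor velocity. Omitting that term is an unmatched error, so the dictionary experiments of [1] do not test the case of Theorem 2 iii).

## 6. Conclusions

We characterized data-driven min–max MPC in two situations where no model may fit the data. An omitted term that is excited well above the disturbance bound acts as a cost-free actuator, and it can displace the real input entirely. With an underestimated bound and small errors, the SDP enforces the Lyapunov inequality only on an explicit cone. In that limit, $\varpi_{\rm safe}$ is the exact threshold for stabilizing every plant with a certificate.

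The analysis does not cover active state constraints or the variant of [1] designed for online disturbances. Between $\varpi_{\rm off}$ and $\varpi_{\rm safe}$, an exact stability criterion for an individual plant remains open.
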